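# Sampled Charts: Parsing Typical Sentences Faster than Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structure compilation speeds up a structured model by replacing it with independent classifiers, at a loss in accuracy that cannot be set in advance. We instead replace sums in the chart by samples. This is polynomially faster than exact inference, and its KL-divergence from the model, on the model's own sentences, can be made arbitrarily small. For every fixed weighted context-free grammar, we sample a parse of a length-$\ell$ sentence in $\tilde O(\ell^{7/3})$ operations without fast matrix multiplication and $\ell^{13/6+o(1)}$ with it. The corresponding exponents for exact inference are $3$ and $9/4$. For large grammars with $K$ nonterminals, a second algorithm replaces the number of rules, which can be $K^3$, by $K^{4/3}$. This exponent is optimal among algorithms that use the rules through marginals and conditional samples. We assume no sparsity, low rank, mixing, or unambiguity.

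## 1. Introduction

Exact inference in structured models is expensive. A chain with $K$ tags costs $K^2$ operations per word, and a grammar with $|G|$ rules costs $|G|\ell^3$ operations per sentence of length $\ell$. Liang, Daumé and Klein (2008) proposed paying a one-time cost to *compile* such a model into a faster predictor. They measured the damage by the expected KL-divergence from the model to the predictor. Their predictors were independent classifiers, which lose coherence, nonlinearity, and global information. In their largest parsing experiment, about three points of $F_1$ were lost.

Is such a loss the necessary price of speed? For worst-case sentences, there is evidence that it is. Valiant's (1975) algorithm, which extends to weighted grammars (Benedí & Sánchez, 2007), takes the time $O(\ell^\omega)$ of a matrix multiplication. Faster worst-case parsers would give faster algorithms for Boolean matrix multiplication or clique detection (Lee, 2002; Abboud et al., 2015). But the criterion of Liang et al. is an average over sentences, and those reductions do not address it.

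We show that when sentences come from the model, the answer is no. Table 1 summarizes the results. The main one (Section 4) is that *every* fixed grammar can be parsed in $\tilde O(\ell^{2+(\omega-2)/(2\omega-3)})$ operations. This exponent is less than $\omega$ for every $\omega>2$. We also reduce the dependence on the grammar (Section 3.1) and prove a matching lower bound in a natural access model (Section 3.2). All the upper bounds follow from one inequality, which controls the error of a sampled chart without requiring errors to be forgotten.

| Model | Standard exact inference | This paper |
|---|---|---|
| Fixed grammar, schoolbook multiplication | $\ell^3$ | $\tilde O(\ell^{7/3})$ |
| Fixed grammar, fast multiplication | $\ell^{9/4+o(1)}$ | $\ell^{13/6+o(1)}$ |
| Dense grammar, $K$ nonterminals | $K^3\ell^3$ | $K^{4/3}\ell^3$ |
| Chain, $K$ tags | $K^2\ell$ | $K\ell$ |

*Table 1.* Operations per sentence. The KL-divergence is any fixed positive constant per sentence in the first three rows, and per word in the last. The exponent $9/4$ is due to OpenAI (2026); see also Pass (2026).

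Earlier guarantees for fast parsing restrict the grammar. Bernardy and Claessen (2015) assume a sparse chart. Inaba (2026) parses uniformly random strings in expected time $O(\ell^{3/2})$ when the grammar is unambiguous. Cohen et al. (2013) and Chiu et al. (2021) use low rank.

Sampling inside a dynamic program is also an established idea. The closest method is that of Fu et al. (2022), who give unbiased forward and inside algorithms whose variance depends on a supplied proposal. Noorshams and Wainwright (2013) reduce a pairwise message update to $O(K)$ per iteration, with error bounds that depend on the potentials. Huggins and Roy (2019) bound the divergence of a particle sampler using its estimate of the partition function, and our first step follows theirs. What we add are proposals whose cost and accuracy can both be bounded for all grammars.

## 2. From Sums to Samples

### 2.1. Weighted Grammars

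A grammar has $K$ nonterminals, a start symbol $S$, a finite vocabulary $\Sigma$, and nonnegative weights $R(A\to BC)$ and $R(A\to a)$. The weight $W(\mathbf x,\mathbf y)$ of a tree $\mathbf y$ for a sentence $\mathbf x$ is the product of its rule weights.

Let $\beta_A(\mathbf u)$ be the total weight of trees with root $A$ and yield $\mathbf u$. Put $n_A(m)=\sum_{|\mathbf u|=m}\beta_A(\mathbf u)$ and $Z(\mathbf x)=\beta_S(\mathbf x)$. Fix a length $\ell\ge2$ with $n_S(\ell)>0$, and define

$$p(\mathbf y\mid\mathbf x)=\frac{W(\mathbf x,\mathbf y)}{Z(\mathbf x)},\qquad p_\ell(\mathbf x)=\frac{Z(\mathbf x)}{n_S(\ell)}.\tag{1}$$

For a probabilistic grammar, $p_\ell$ is its distribution over sentences conditioned on length $\ell$.

Positions $0,\dots,\ell$ lie between words, and $\mathbf x_{i:j}=x_{i+1}\cdots x_j$. An *item* is a labeled span $v=(A,i,j)$. An *edge* $e=(A\to BC,i,k,j)$ has weight $R_e=R(A\to BC)$, parent $v_e=(A,i,j)$, and children $(B,i,k)$ and $(C,k,j)$. The span of an edge is that of its parent. Table 2 lists the remaining notation.

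| | |
|---|---|
| $\beta(v)$ | inside weight, $\beta_A(\mathbf x_{i:j})$ |
| $\alpha(v)$ | outside weight, which does not depend on $\mathbf x_{i:j}$ |
| $o(v)$ | sum of $\alpha(v)/n_S(\ell)$ over all choices of the words outside $v$ |
| $\mu(v)$ | $o(v)\,n_A(j-i)$, the probability that the tree contains $v$ |
| $\mu(e)$ | $o(v_e)R_e\,n_B(k-i)\,n_C(j-k)$, the probability that it contains $e$ |

*Table 2.* Notation. Probabilities refer to $p_\ell(\mathbf x)p(\mathbf y\mid\mathbf x)$. The last three quantities do not depend on the sentence.

### 2.2. The Compilation Penalty

A *compiled parser* is a randomized algorithm, prepared in advance from the grammar and $\ell$, that reads $\mathbf x$ and outputs a tree or fails. Let $q(\mathbf y\mid\mathbf x)$ be its output distribution. Following Liang et al., its *penalty* is

$$\kappa=\mathbb E_{p_\ell(\mathbf x)}\,\mathrm{KL}\big(p(\cdot\mid\mathbf x)\,\|\,q(\cdot\mid\mathbf x)\big).\tag{2}$$

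This compares whole trees and is not normalized by length. By Pinsker's inequality, $q$ is within $\sqrt{\kappa/2}$ of the posterior in expected total variation. Repeated runs therefore also estimate all the span marginals used in minimum-risk decoding.

We count arithmetic operations, comparisons, and uniform random draws on real numbers. With the alias method, a draw from a list of weights takes $O(1)$ operations after linear setup (Vose, 1991).

### 2.3. Sampled Charts

We give each edge a random multiplier $\xi_e\ge0$ and run the inside recursion

$$\hat\beta(v)=\sum_{e:\,v_e=v}\xi_e\hat w_e,\qquad \hat w_e=R_e\,\hat\beta(B,i,k)\,\hat\beta(C,k,j),\tag{3}$$

with exact values on single words. Let $\hat Z=\hat\beta(S,0,\ell)$. If $\hat Z>0$, we draw a tree top-down, choosing edges in proportion to $\xi_e\hat w_e$. Otherwise we fail.

The multipliers follow a *plan*. A plan partitions the positions into intervals called *cells*, and lists disjoint *groups* of edges $\Gamma_1,\Gamma_2,\dots$ with two properties.

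**Separation.** The edges of a group all begin in one cell and all end in one other cell.

**Order.** If the span of an edge in $\Gamma_{t'}$ lies within the span of a child of an edge in $\Gamma_t$, then $t'<t$.

By Order, the weights $\hat w_e$ in $\Gamma_t$ are determined by the earlier groups. We draw $N_t$ independent edges from a *proposal* $\pi_t$ on $\Gamma_t$. The proposal may depend on $\mathbf x$ and on earlier draws, and must be positive wherever $\hat w_e>0$. For those edges, $\xi_e$ is the number of times $e$ was drawn divided by $N_t\pi_t(e)$. All other edges, including those in no group, have $\xi_e=1$. A group with no positive $\hat w_e$ is skipped.

## 3. Analysis

The error of a sampled chart is governed by how much one draw can add to an item. For each parent $v$ in $\Gamma_t$, a *step bound* $\theta_t(v)$ is a nonnegative linear combination of products $\beta(B,i,k)\beta(C,k,j)$, where $(i,k,j)$ ranges over the position triples of edges in $\Gamma_t$. The coefficients may depend on $\mathbf x$ but not on the draws. Writing $\hat\theta_t(v)$ for the same expression with $\hat\beta$ in place of $\beta$, we require

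$$\frac{\hat w_e}{N_t\pi_t(e)}\le\hat\theta_t(v_e)\qquad\text{whenever } e\in\Gamma_t \text{ and } \hat w_e>0.\tag{4}$$

The following theorem bounds the error in terms of the *exact* chart (see Appendix A.1 for the proof).

**Theorem 1.** *For any plan with step bounds, and any sentence with $Z=Z(\mathbf x)>0$, we have $\mathbb E\hat Z=Z$ and*

$$\mathrm{KL}\big(p(\cdot\mid\mathbf x)\,\|\,q(\cdot\mid\mathbf x)\big)\le\mathbb E\Big[\frac{\hat Z}{Z}\log\frac{\hat Z}{Z}\Big]\le\frac1Z\sum_t\sum_v\alpha(v)\theta_t(v).\tag{5}$$

*If the sum of $\theta_t(v)$ over all choices of the words inside $v$ is at most $\bar\theta_t(v)$, whatever the other words are, then*

$$\kappa\le\sum_t\sum_v o(v)\,\bar\theta_t(v).\tag{6}$$

On a particular sentence, a distant word can make a poorly estimated item decisive, so $\alpha(v)/Z$ can be huge. Averaging over sentences cancels the denominator $Z$. This is why (6) needs no mixing assumption.

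Our penalty bounds all pass through the middle term of (5). By Pinsker's inequality, each bound $\kappa\le\delta$ below therefore comes with a likelihood estimate satisfying $\mathbb E|\hat Z/Z-1|\le\sqrt{2\delta}$, averaged over sentences and draws.

### 3.1. Large Grammars

We first remove the number of rules from the running time (see Appendix A.2 for the proof).

**Theorem 2.** *Let $\delta,\epsilon\in(0,1]$. The implied constants below are absolute.*

*(a) Every grammar has a compiled parser with $\kappa\le\delta$ that uses $O(K^{4/3}\ell^3/\delta)$ operations per sentence. Compilation takes $O((|G|+K^2)\ell^3)$ operations and one pass over the lexical rules.*

*(b) Every hidden Markov model with $K$ tags has a compiled tagger with $\kappa\le\epsilon\ell$ that uses $O(K/\epsilon)$ operations per word.*

For a chain, it suffices to draw a tag using the evidence, and then its neighbor from a stored table. In a tree, both children carry evidence. We call a child's label *heavy* if it explains its span $K^{1/3}$ times better than an average label. Each span has at most $K^{2/3}$ heavy labels, so pairs of them can be enumerated. Any other edge can be proposed using only one child, at a cost of $K^{1/3}$ times more draws. This division follows the heavy/light method for finding triangles (Alon et al., 1997).

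### 3.2. A Matching Lower Bound

A *probe* fixes the symbols in any subset of the three places of $A\to BC$. It returns the total weight of the matching rules, and one of them drawn in proportion to its weight. Lexical weights can be read for free.

**Theorem 3.** *For infinitely many $K$, there are a length $\ell=O(\log K)$ and a distribution over grammars with $O(K)$ nonterminals with the following property. Any parser that accesses the binary rules only by probes, and has average penalty at most $1$, needs $\Omega(K^{4/3}/\log K)$ probes on some input.*

The proof is in Appendix A.3. On these grammars, the tables of Theorem 2(a) can be simulated by probes, so $4/3$ is the exact exponent in this model. The theorem does not cover arbitrary data structures.

## 4. Parsing Long Sentences

We now fix the grammar and let $\ell$ grow. Let $\omega\in(2,3]$ be any number such that $n\times n$ real matrices can be multiplied in $O(n^\omega)$ operations. In this section and its proofs, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the grammar and $\omega$.

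**Theorem 4.** *For every weighted grammar, every $\ell\ge2$ with $n_S(\ell)>0$, and every $\delta\in(0,1]$, there is a compiled parser with $\kappa\le\delta$ that uses*

$$O\Big(\delta^{-1}\,\ell^{\,2+\frac{\omega-2}{2\omega-3}}\log^2\ell\Big)$$

*operations on every sentence of length $\ell$. Compilation stores $O(\log\ell)$ real numbers.*

The exponent is $7/3$ at $\omega=3$ and tends to $13/6$ as $\omega\to9/4$. We describe the parser here and analyze it in Appendix A.4. We may assume that $\ell$ is large, since short sentences can be parsed exactly.

### 4.1. Lengths of Constituents

We use one result from analytic combinatorics. It applies to the positive polynomial system satisfied by the series $\sum_m n_A(m)z^m$.

**Fact** (Banderier & Drmota, 2015). *There is an integer $d\ge1$ such that, for each $A$ and each residue class modulo $d$, either $n_A(m)=0$ for all large $m$ in the class, or $n_A(m)\sim c\lambda^m m^\gamma$ along the class, with $c,\lambda>0$ and $\gamma\ge-3/2$.*

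Annotate each nonterminal with the length of its yield modulo $d$, and delete symbols that derive nothing. This preserves trees and their weights. Each symbol now generates lengths in a single residue class. It is either *finite*, meaning that its yields have bounded length, or it satisfies

$$n_A(m)\asymp\lambda_A^m\,m^{\gamma_A},\qquad\gamma_A\ge-3/2,\tag{7}$$

for all large $m$ in its class.

### 4.2. The Plan

Edges with a short child are cheap to sum exactly. Edges with two long children are numerous in the chart but rare in the tree, so their errors have few chances to accumulate. We sample only these.

Choose powers of two $L\le M$ with $L\asymp\ell^{1/(2\omega-3)}$ and $M\asymp\sqrt{\ell L}$. *Blocks* are the dyadic intervals of positions of length $L$, and cells are those of length $M$.

The *level* of a span $(i,k)$ is the largest power of two $s$ with $\lfloor k/s\rfloor-\lfloor i/s\rfloor\ge2$, or $0$ if there is none. Whether the level equals $s$ depends only on the dyadic intervals of length $s$ containing $i$ and $k$. When it does, their indices differ by $2$ or $3$, so $s<k-i<4s$.

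An edge is *sampled* if its ends lie in different cells and both children have level at least $L$. Such an edge contributes zero if a child's symbol is finite, and we then discard it. A sampled edge is a *left* edge if its left child's level is at most its right child's, and a *right* edge otherwise.

A left group is specified by:

- a rule $A\to BC$ and a level $s\ge L$;
- dyadic intervals $I$ and $H$, of lengths $\min(s,M)$ and $s$, such that the spans from $I$ to $H$ have level $s$;
- an endpoint $j$ outside the cell of $I$.

It contains the edges $(A\to BC,i,k,j)$ with $i\in I$ and $k\in H_j$, where $H_j=\{k\in H:k<j,\ \mathrm{level}(k,j)\ge s\}$. Empty groups are omitted.

Right groups are the mirror image: $i$ is fixed, $j$ varies over an interval (truncated at $\ell$), and we require $\mathrm{level}(i,k)>s$. Everything below applies to them with strings reversed, so we discuss only left groups.

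### 4.3. The Proposals

Within a group we are estimating a product of nonnegative matrices by sampling paths, as in Cohen and Lewis (1999). The difficulty is that the rows $i\in I$ explain different words, so their weights can differ exponentially. Drawing in proportion to $\hat w_e$ could starve the correct row, and normalizing each row would require the product itself.

We instead multiply row $i$ by a probability $g(i)$ for the words of $I$ that it omits. Write $\lambda=\lambda_B$ and $\eta=1-1/s$, and define a distribution on finite strings:

$$Q(\mathbf u)\propto\beta_B(\mathbf u)\,\lambda^{-|\mathbf u|}\big(\eta^{|\mathbf u|}-\eta^{2|\mathbf u|}\big).\tag{8}$$

It describes yields of $B$ with length about $s$. Let

$$\varphi(\mathbf u)=\tfrac12\,Q(\text{strings with prefix }\mathbf u)+\tfrac12\,|\Sigma|^{-|\mathbf u|}.$$

For $I=\{i_0,\dots,i_1\}$, set $g(i_0)=1$ and

$$g(i)=\frac1{i-i_0}\sum_{i_0\le i'<i}g(i')\,\varphi(\mathbf x_{i':i}).\tag{9}$$

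This is a mixture of predictors that wake up at different positions, a construction from online learning (Freund et al., 1997). The proposal and the number of draws are

$$\pi(e)\propto\lambda^i g(i)\,\hat\beta(B,i,k)\,\hat\beta(C,k,j),\qquad N=\Big\lceil\frac{c_0\,|I|\,\ell\log^2\ell}{\delta\sqrt{s\,(j-i_0)}}\Big\rceil,\tag{10}$$

where $c_0$ is a sufficiently large constant.

## 5. Conclusion

On its own sentences, every weighted grammar can be compiled into a parser that is polynomially faster than the best known exact one and has arbitrarily small penalty. The speedup does not require giving up coherence or long-range information.

The results have limits. They concern the posterior and the likelihood, rather than the single best tree, and they count real operations. The savings of Theorems 2 and 4 come from different plans, which we have not combined. We do not know whether the exponent in Theorem 4 can be reduced to $2$. Finally, for a discriminatively trained model, $p_\ell$ need not resemble real text. Inequality (5) still holds sentence by sentence, so the bound can be evaluated on unlabeled data, but it need not be small there.

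## A. Proofs

Lemma 1 takes the place of independence, which the adaptive proposals destroy.

**Lemma 1.** *If a list of edges has at most one entry from each group, the product of its multipliers has expectation $1$. This applies to any set of edges from a single tree, or from a collection of subtrees with nonoverlapping spans.*

*Proof.* For $e\in\Gamma_t$, the expectation of $\xi_e$ given the earlier draws is $1$. Remove the factors from last to first. For the second statement, consider two edges of the set. If one lies within a child of the other, Order prevents them from sharing a group. Otherwise their spans do not overlap, and Separation does. □

### A.1. Proof of Theorem 1

Let $\xi(\mathbf y)=\prod_{e\in\mathbf y}\xi_e$. Then $\hat Z=\sum_{\mathbf y}W(\mathbf x,\mathbf y)\xi(\mathbf y)$, and Lemma 1 gives $\mathbb E\hat Z=Z$. For a tree of positive weight,

$$\frac{q(\mathbf y\mid\mathbf x)}{p(\mathbf y\mid\mathbf x)}=\mathbb E\big[\xi(\mathbf y)\,Z/\hat Z\big],$$

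with the convention $0/0=0$. Apply Jensen's inequality under the probability measure with density $\xi(\mathbf y)$. This gives $\log(p/q)\le\mathbb E[\xi(\mathbf y)\log(\hat Z/Z)]$. Averaging over $p(\mathbf y\mid\mathbf x)$ proves the first inequality in (5).

Let $Z_t$ be the total weight of trees when only the multipliers of $\Gamma_1,\dots,\Gamma_t$ are applied. Let $\alpha_t(v)$ be the outside weight when only those of $\Gamma_1,\dots,\Gamma_{t-1}$ are applied. A tree has at most one edge in $\Gamma_t$, so by Order,

$$Z_t-Z_{t-1}=\sum_{e\in\Gamma_t}(\xi_e-1)\,\hat w_e\,\alpha_t(v_e).$$

Thus $Z_t$ is a nonnegative martingale from $Z$ to $\hat Z$. For each $v$, the sum of $\hat w_e\alpha_t(v)$ over edges of $\Gamma_t$ with parent $v$ is at most $Z_{t-1}$. Conditioning on the earlier draws and using (4),

$$\operatorname{var}(Z_t)\le\sum_{e\in\Gamma_t}\frac{\hat w_e^2\,\alpha_t(v_e)^2}{N_t\pi_t(e)}\le Z_{t-1}\sum_v\hat\theta_t(v)\,\alpha_t(v).$$

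Since $\log z\le z-1$, the conditional expectation of $Z_t\log(Z_t/Z_{t-1})$ is at most $\operatorname{var}(Z_t)/Z_{t-1}$. (If $Z_{t-1}=0$, then $Z_t=0$ and the step contributes nothing.) Telescoping $\mathbb E[Z_t\log Z_t]$ gives

$$\mathbb E\big[\hat Z\log(\hat Z/Z)\big]\le\sum_t\sum_v\mathbb E\big[\hat\theta_t(v)\,\alpha_t(v)\big].$$

We claim that each expectation on the right equals $\theta_t(v)\alpha(v)$. Let $v=(A,i,j)$ and expand the product. A term consists of an outside context for $v$ and two adjacent subtrees covering some span $(i',j')$. By Separation, $i'$ shares a cell with $i$, and $j'$ shares one with $j$.

By Order, the ancestors of $v$ carry no multiplier in $\alpha_t$. Every other context edge lies to the left or right of $v$. A grouped edge to the left ends at or before $i$, so it begins in a cell strictly before that of $i$. It therefore shares no group with an edge of the two subtrees, since those begin at or after $i'$. The right side is symmetric. Lemma 1 now shows that the multipliers in the term have expected product $1$. This proves the claim and (5).

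For (6), multiply (5) by $Z(\mathbf x)/n_S(\ell)$ and sum over $\mathbf x$. In the term for $v$, sum first over the words inside $v$, on which $\alpha(v)$ does not depend. □

### A.2. Proof of Theorem 2

**Part (a).** Delete the edges with $\mu(e)=0$. This leaves the posterior unchanged and can only decrease $\alpha$ and $\beta$. The proof of Theorem 1 applies to the remaining edges. Make each position a cell, and form one group for each span, in order of length.

Fix a span $(i,j)$ with group $\Gamma$, and let $\tau=K^{1/3}$. For each split $k$ occurring in $\Gamma$, define

$$b_k(B)=\frac{\hat\beta(B,i,k)}{n_B(k-i)},\qquad c_k(C)=\frac{\hat\beta(C,k,j)}{n_C(j-k)},$$

with $0/0=0$. Then $o(v_e)\hat w_e=\mu(e)\,b_k(B)\,c_k(C)$.

Let $\nu_k$ be the distribution of the left symbol when an edge of $\Gamma$ with split $k$ is drawn in proportion to $\mu$. Put $\bar b_k=\sum_B(\nu_k(B)+1/K)\,b_k(B)$, and call $B$ heavy at $k$ if $b_k(B)>\tau\bar b_k$. Since $\sum_Bb_k(B)\le K\bar b_k$, at most $K/\tau$ symbols are heavy. Define $\bar c_k$ and heavy right symbols in the same way.

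Draw $N=\lceil5\tau K\ell/\delta\rceil$ edges in proportion to

$$F_e=\mu(e)\Big(\tau\,b_k(B)\,\bar c_k+\tau\,\bar b_k\,c_k(C)+b_k(B)\,c_k(C)\,\mathbb I[B,C\text{ both heavy}]\Big).$$

Whether or not $B$ and $C$ are heavy, $F_e\ge o(v_e)\hat w_e$. Let $F^+$ be $\sum_eF_e$ with the indicator replaced by $1$. Then $\hat\theta(v)=F^+/(N\,o(v))$ has the required form and satisfies (4).

In the exact chart, summing over the words of the span gives at most $1$ for each of $b_k(B)$ and $c_k(C)$, and at most $2$ for each of $\bar b_k$ and $\bar c_k$. Left and right factors involve disjoint words. Hence $F^+$ sums to at most $5\tau\sum_{e\in\Gamma}\mu(e)$. Each group has at most $K$ parents and each tree has $\ell-1$ edges, so (6) gives $\kappa\le5\tau K(\ell-1)/N\le\delta$.

To compile, compute $\mu$ by the inside-outside algorithm with every word summed out. For each $(i,k,j)$, store the total mass and an alias table for the edges with a given $B$, a given $C$, and a given pair $(B,C)$. This takes the stated time.

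At test time, the three terms of $F_e$ are mixtures of these stored distributions. They have at most $\ell K$, $\ell K$, and $\ell(K/\tau)^2$ components. Setup and drawing therefore take $O(\ell K^{4/3}/\delta)$ operations per span. The top-down pass reads only edges that were drawn.

**Part (b).** Prepend a boundary tag and word. Write the model as a right-branching grammar with rules $A\to A'C$, where the preterminal $A'$ emits the word of tag $A$, and rules $A\to a$ for the last word. The only groups belong to the $\ell$ suffixes with at least two words. In each, $\sum_e\mu(e)=1$.

Draw $N=\lceil K/\epsilon\rceil$ edges in proportion to $\mu(e)c_k(C)$. With stored tables, this takes $O(K+N)$ operations. Because the parent determines the left symbol, (4) holds with

$$\hat\theta(v)=\frac{b_k(A')}{N\,o(v)}\sum_{e\in\Gamma}\mu(e)\,c_k(C).$$

Thus we may take $\bar\theta(v)=1/(N\,o(v))$, and (6) gives $\kappa\le K\ell/N\le\epsilon\ell$. □

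### A.3. Proof of Theorem 3

**The grammars.** Let $K$ be the cube of an even integer. Put $s=K^{2/3}$, $D=s/4$, $m=\lceil\log_2K\rceil$, and $\ell=2m$. Call the elements of $[K]\times[D]$ *slots*, and let $\sigma,\sigma'$ be independent uniform permutations of the slots.

Each slot $e$ adds weight $1$ to the rule $A_a\to B_bC_c$, where $a,b,c$ are the first coordinates of $e,\sigma(e),\sigma'(e)$. There are also rules $S\to A_aA_a$ and $A_a\to A_aA_a$ of weight $1$, which we reveal for free. The words are subsets of $[K]$ of size $s$, marked left or right. The symbol $B_b$ emits each left word containing $b$ with weight $1$, and $C_c$ does the same for right words.

A sentence $U_1V_1\cdots U_mV_m$ from $p_\ell$ is therefore generated as follows. Choose $a$ uniformly, and choose $e_1,\dots,e_m$ independently from $\{a\}\times[D]$. Then choose $U_t$ and $V_t$ uniformly among the words containing the left and right symbols of $e_t$.

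The KL-divergence is at least minus the logarithm of the probability of outputting a valid parse. By Jensen's inequality, average penalty at most $1$ implies success probability at least $\exp(-1)$. We bound the success probability of a parser that makes $T$ probes.

**A null instance.** Choose all the words uniformly, independently of each other and of the grammar. For given $a$ and $t$, the probability that $A_a$ derives $U_tV_t$ is at most $D(s/K)^2=1/4$. So the sentence has a parse with probability at most $K4^{-m}=o(1)$.

Any two specified symbols occur together in seven or more slots with probability at most $(D/K)^7\le K^{-7/3}$. Hence, with probability $1-o(1)$, every pair occurs in at most six slots.

**Planting a parse.** Given the null instance, choose $a$ and the $e_t$ as above. Independently choose uniform $f_t\in U_t\times[D]$ and $f'_t\in V_t\times[D]$. By successive transpositions of values, arrange that $\sigma(e_t)=f_t$ and $\sigma'(e_t)=f'_t$.

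Condition on there being no repetition within any of the three lists $(e_t)$, $(f_t)$, $(f'_t)$. The modified permutations are then uniform subject to these constraints. The result has the law of a true instance conditioned on distinct $e_t$. So the planted and true laws differ by $O(m^2/D)=o(1)$ in total variation.

Let $u_t=\sigma^{-1}(f_t)$ and $u'_t=\sigma'^{-1}(f'_t)$, using the null permutations. With probability $1-o(1)$, the $3m$ slots $e_t,u_t,u'_t$ are distinct. Planting then just exchanges the left values of $e_t,u_t$ and the right values of $e_t,u'_t$.

**Comparing the runs.** Implement a probe that fixes at most one place by drawing a uniform index $z$ with the required first coordinate and returning slot $z$, $\sigma^{-1}(z)$, or $\sigma'^{-1}(z)$, as appropriate. Its total weight is known in advance. Answer any other probe by revealing all slots that match two of its symbols. Append $m$ probes that verify the output.

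Fix the parser's coins and a null instance in which pairs occur at most six times. The null run sees at most $6(T+m)$ slots. For each $t$, the slots $e_t,u_t,u'_t$ are independent, and each is uniform on a set of size at least $sD=s^2/4$. So the null run sees a changed slot with probability $O(m(T+m)/s^2)$.

The runs can otherwise differ only if a changed slot newly matches a probed pair. Fix such a pair.

- The three new symbols of $e_t$ are independent, and each takes any given value with probability at most $1/s$.
- The new left symbol of $u_t$ is uniform and independent of $u_t$. Each of its other symbols takes any given value with probability at most $D/(sD)=1/s$. The slot $u'_t$ is symmetric.

Each changed slot thus newly matches the pair with probability at most $1/s^2$.

If the runs agree and the planted run succeeds, the null sentence has a parse. The success probability is therefore $o(1)+O(m(T+m)/s^2)$. Since $s^2=K^{4/3}$, this forces $T=\Omega(K^{4/3}/\log K)$. □

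### A.4. Proof of Theorem 4

Lemmas 2 and 3 control the penalty, and Lemma 4 is used for the running time.

For $n_A(m)>0$, let $h_A(m)\ge1$ be the expected length of the shorter child of a constituent $A$ of length $m\ge2$. In any tree, a word belongs to the shorter child of at most $\log_2\ell$ nodes. Hence

$$\sum_{v=(A,i,j),\ j-i\ge2}\mu(v)\,h_A(j-i)\le\ell\log_2\ell.\tag{11}$$

**Lemma 2.** *Fix a rule $A\to BC$ of weight $R$ and a length $m\le\ell$ with $n_A(m)>0$. Let $\rho(r)=R\,n_B(r)\,n_C(m-r)/n_A(m)$. If $r>L$ and $m-r>\max(L,m/5)$, then*

$$\rho(r)\lesssim h_A(m)\,r^{-3/2}m^{-1/2}.$$

*The same holds with the children exchanged.*

*Proof.* We may assume $\rho(r)>0$, so $B$ and $C$ satisfy (7).

Suppose first that $\lambda_B=\lambda_C$. For each $r'\in[m/3,2m/3]$ with $r'\equiv r\pmod d$, (7) gives

$$\rho(r')/\rho(r)\gtrsim(m/r)^{\gamma_B}\ge(r/m)^{3/2}.$$

There are $\Omega(m)$ such splits, and each has a shorter child of length at least $m/3$. Thus $h_A(m)\gtrsim m^2(r/m)^{3/2}\rho(r)$, as required.

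If $\lambda_B<\lambda_C$, fix a constant $r_0$ with $n_B(r_0)>0$. Since $0<\rho(r_0)\le1$,

$$\rho(r)\le\rho(r)/\rho(r_0)\le(\lambda_B/\lambda_C)^r\,\ell^{O(1)}\lesssim\ell^{-2},$$

because $r>L\gtrsim\ell^{1/3}$. This suffices, as $h_A(m)\ge1$. If $\lambda_B>\lambda_C$, compare instead with a split where $C$ has constant length, and use $m-r>L$. □

**Lemma 3.** *For every $i\in I$ and every choice of $\mathbf x_{i_0:i}$, the weights in (9) satisfy*

$$\sum_{\mathbf x_{i:i_1}}\ \sum_{i'\in I}g(i')\,\varphi(\mathbf x_{i':i_1})\le|I|\,g(i).$$

*Proof.* The function $\varphi$ is positive, equals $1$ on the empty string, and satisfies $\sum_a\varphi(\mathbf ua)\le\varphi(\mathbf u)$. By (9), for each $t\in I$,

$$\sum_{i_0\le i'\le t}g(i')\,\varphi(\mathbf x_{i':t})=(t-i_0+1)\,g(t).$$

Summing the definition of $g(t+1)$ over the word $x_{t+1}$ therefore gives at most $g(t)$. The inner sum in the lemma equals $|I|\,g(i_1)$. Sum out the words from right to left. □

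The next lemma is the central step of Valiant's algorithm, in the form given by Okhotin (2014).

**Lemma 4.** *Let $I<J$ be intervals of $n$ positions, where $n$ is a power of two, and suppose $\hat\beta$ is known within each. For each item from $I$ to $J$, suppose that edges with a split in $I\cup J$ have multiplier $1$, and that the total contribution of all other edges is known. Then $\hat\beta$ can be computed on these items in $O(n^\omega)$ operations.*

*Proof.* The case $n=1$ is immediate. Otherwise halve the intervals into $I_1<I_2<J_1<J_2$. Recurse on $(I_2,J_1)$, $(I_1,J_1)$, $(I_2,J_2)$, and $(I_1,J_2)$, in that order. Before each call, add the splits in any halves lying strictly between its two intervals. This takes $O(1)$ products of matrices that are already known. The cost satisfies $T(n)=4T(n/2)+O(n^\omega)$, and $\omega>2$. □

By recursion on halves, Lemma 4 also computes the exact chart within an interval of length $n$ in $O(n^\omega)$ operations. Incomplete intervals are padded with zero weights.

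**The plan is valid.** Separation holds by construction. Define the *stage* of a span $(i,j)$ as $\lfloor j/L\rfloor-\lfloor i/L\rfloor$, and that of a group as the least stage of its parents. List the groups by stage.

Take $i,i'\in I$ and $k\in H_j$ in a left group. Then

$$\lfloor i'/L\rfloor-\lfloor i/L\rfloor<s/L\le\lfloor j/L\rfloor-\lfloor k/L\rfloor,$$

so the child $(i,k)$ has a smaller stage than the parent $(i',j)$. So does the child $(k,j)$, because $k$ lies in a later block than $i'$. Every span within a child thus has a smaller stage than the group. This proves Order.

**The penalty.** Fix a left group with rule weight $R$, and a parent $v=(A,i,j)$ of length $m=j-i$. If $n_A(m)=0$, all its edges have $\hat w_e=0$ and we take $\theta(v)=0$. Otherwise, (4) holds with equality for

$$\theta(v)=\frac{R}{N\,g(i)}\sum_{i'\in I}\ \sum_{k\in H_j}\lambda^{i'-i}\,g(i')\,\beta_B(\mathbf x_{i':k})\,\beta_C(\mathbf x_{k:j}).\tag{12}$$

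Since $\eta^r-\eta^{2r}\le(r/s)e^{-r/s}$ and $\gamma_B+1>-1$, the normalizer in (8) is

$$\lesssim\sum_{r\ge1}r^{\gamma_B}(r/s)e^{-r/s}\lesssim s^{\gamma_B+1}.$$

Also, $\eta^r-\eta^{2r}\gtrsim1$ for $s<r<4s$. Therefore

$$\beta_B(\mathbf x_{i':k})\lesssim\lambda^{k-i'}s^{\gamma_B+1}\,Q(\mathbf x_{i':k}).\tag{13}$$

Now sum (12) over $\mathbf x_{i:j}$, on which $g(i)$ does not depend. In the term for $k$, summing over $\mathbf x_{k:j}$ replaces $\beta_C$ by $n_C(j-k)$. If this is nonzero, then $k-i$ lies in the residue class of $B$, so $\lambda^{k-i}s^{\gamma_B}\lesssim n_B(k-i)$.

Since $s<k-i<4s$ and $j-k>s$, Lemma 2 applies with $r=k-i$. Together with (13), it gives

$$\begin{aligned}R\,\lambda^{i'-i}\,\beta_B(\mathbf x_{i':k})\,n_C(j-k)&\lesssim s\,n_A(m)\,\rho(k-i)\,Q(\mathbf x_{i':k})\\&\lesssim\frac{n_A(m)\,h_A(m)}{\sqrt{sm}}\,Q(\mathbf x_{i':k}).\end{aligned}$$

Next sum over $k\in H_j$ and $\mathbf x_{i_1:k}$. These choices give distinct extensions of $\mathbf x_{i':i_1}$, so their total $Q$-probability is at most $2\varphi(\mathbf x_{i':i_1})$. Lemma 3 bounds the remaining sum over $i'$ and $\mathbf x_{i:i_1}$, and the factor $g(i)$ cancels. Using $j-i_0\asymp m$ and (10), we obtain

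$$o(v)\,\bar\theta(v)\lesssim\frac{|I|\,\mu(v)\,h_A(m)}{N\sqrt{sm}}\lesssim\frac{\delta\,\mu(v)\,h_A(m)}{c_0\,\ell\log^2\ell}.$$

An item is a parent in $O(1)$ groups at each of $O(\log\ell)$ levels. By (6) and (11), $\kappa\lesssim\delta/c_0$. A large enough $c_0$ gives $\kappa\le\delta$.

**Cost of the row weights.** Fix $B$ and $s$. The prefix probability of $\mathbf u$ under $Q$ is, up to normalization, the difference between the values of $z^{|\mathbf u|}\Pi_B(\mathbf u)$ at $z=\eta/\lambda$ and $z=\eta^2/\lambda$, where

$$\Pi_A(\mathbf u)=\sum_{\mathbf u'}\beta_A(\mathbf u\mathbf u')\,z^{|\mathbf u'|}.$$

These sums are finite for every $A$ reachable from $B$, because $z<1/\lambda$ and every symbol derives some string.

Following Jelinek and Lafferty (1991), decompose a tree at the lowest node covering the nonempty prefix $\mathbf u$:

$$\Pi_A(\mathbf u)=\sum_{A'}\Lambda(A,A')\Big[R(A'\to\mathbf u)+\sum_{D,E}R(A'\to DE)\sum_{\mathbf u=\mathbf u_1\mathbf u_2}\beta_D(\mathbf u_1)\,\Pi_E(\mathbf u_2)\Big].$$

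Here $\mathbf u_1,\mathbf u_2$ are nonempty, and the first term vanishes unless $\mathbf u$ is one word. The finite constant $\Lambda(A,A')$ is the total weight of left spines from $A$ to $A'$, including their right subtrees, with an extra factor $z$ for each word in those subtrees. The compiled parser stores these constants, the $\lambda_B$, and the normalizers of $Q$. That is $O(\log\ell)$ numbers in all.

The display is the inside recursion of a grammar of constant size. So Lemma 4 gives $\varphi$ on all spans within all cells, for all levels, in

$$O\big((\ell/M)M^\omega\log\ell\big)=O(\ell^2L^{\omega-2}\log\ell)$$

operations, using $M^2\asymp\ell L$ and $M^{\omega-3}\le L^{\omega-3}$. Evaluating (9) adds $O(\ell M\log\ell)$.

**Cost of the unsampled edges.** Proceed by stages. Stage $0$ is the exact chart within each block. At each later stage, first draw the groups of that stage and add each draw's contribution to its parent. Then complete each pair of blocks at that stage.

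If the two blocks lie in different cells, an unsampled split strictly between them must lie in a block adjacent to one of them. These splits take $O(1)$ products of $L\times L$ matrices. If the blocks share a cell, we use $O(1)$ products for each intermediate block. In both cases Lemma 4 finishes the pair. The total cost is

$$O\Big(\big[(\ell/L)^2+(\ell/M)(M/L)^3\big]L^\omega\Big)=O(\ell^2L^{\omega-2}).$$

**Cost of the draws.** When first needed, compute $\sum_{i\in I}\lambda^ig(i)\hat\beta(B,i,k)$ and an alias table for its terms. These do not depend on $j$. Each pair $(i,k)$ belongs to only one $(s,I)$, so all the tables cost $O(\ell^2)$.

A group then needs $O(s)$ operations to form the marginal of $k$ under (10), and $O(1)$ per draw. There are $O(\ell^2/\min(s,M))$ groups at level $s$, so the marginals cost $O(\ell^2\log\ell+\ell^3/M)$ in total. Apart from one draw per group due to rounding, the number of draws is

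$$\lesssim\frac{\ell\log^2\ell}{\delta}\sum_{s\in\{L,2L,\dots\}}\ \sum_{i<j}\frac1{\sqrt{s\,(j-i)}}\lesssim\frac{\ell^{5/2}\log^2\ell}{\delta\sqrt L}.$$

The top-down pass reads stored draws and $O(\ell)$ unsampled edges at each of $O(\ell)$ items.

Since $\ell^3/M\asymp\ell^{5/2}L^{-1/2}$, the whole parser uses

$$O\big(\ell^2L^{\omega-2}\log\ell+\delta^{-1}\ell^{5/2}L^{-1/2}\log^2\ell\big)$$

operations. With $L\asymp\ell^{1/(2\omega-3)}$, both terms have exponent $2+(\omega-2)/(2\omega-3)$. □
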